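\documentclass[11pt, letterpaper]{article}
\usepackage{fullpage}
\usepackage[T1]{fontenc}
\usepackage{amsmath, amsthm, amssymb}
\usepackage{algorithm, algorithmic}
\usepackage{enumitem}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newcommand\D{\mathcal{D}}
\newcommand\E{\mathbb{E}}
\newcommand\R{\mathbb{R}}
\newcommand\Reg{\mathcal{R}}
\newcommand\eps{\varepsilon}
\newcommand\act{\boldsymbol{a}}
\newcommand\dd{\boldsymbol{d}}
\newcommand\g{\boldsymbol{g}}
\newcommand\hh{\boldsymbol{h}}
\newcommand\uu{\boldsymbol{u}}
\newcommand\vv{\boldsymbol{v}}
\newcommand\x{\boldsymbol{x}}
\newcommand\y{\boldsymbol{y}}
\newcommand\z{\boldsymbol{z}}
\newcommand\bxi{\boldsymbol{\xi}}
\newcommand\ip[2]{\langle #1, #2 \rangle}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{definition}
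\newtheorem{definition}[thm]{Definition}

\begin{document}

\title{A Short Proof for Private Projection-Free Bandit Optimization}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the theorem of Ene, Nguyen and Vladu
(AAAI '21) that bandit convex optimization admits a differentially private,
projection-free algorithm with regret $\widetilde{O}(T^{3/4})$. Our algorithm
maintains two running averages and makes one linear optimization call per round.
Its regret bound comes from expanding a sum of two squares, and its privacy from
comparing two biased coins. It needs no batches, inner solver, regularized
leader, tree based aggregation or concentration inequality. In dimension $n$,
for $\eps \le 1$, it is $(\eps,0)$-private with expected regret
$O(T^{3/4}n^{1/2}/\eps)$, which gives both parts of the original theorem at once.
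\end{abstract}

\section{Introduction}

In bandit convex optimization, a learner repeatedly picks a point of a convex
set and is told only the loss of that point. Two further requirements are
common. When each loss function describes a person, the learner's choices should
be differentially private~\citep{dmns}. When the set is complicated, the learner
should reach it only by optimizing linear functions, since this can be far
cheaper than projecting. \citet{env} proved that the two requirements can be met
together with regret $\widetilde{O}(T^{3/4})$. In this paper we prove their
theorem by an argument close in length and style to the textbook analysis of
online gradient descent.

\medskip
{\bf Our Contributions.}
We work under the assumptions of~\citet{env}, which are recalled in
Section~\ref{sec:prelim}.

\begin{thm}\label{thm:main}
Let $\D \subseteq \R^n$ be a compact convex set of diameter at most $D$, given
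by a linear optimization oracle, and let the losses $f_1,\dots,f_T$ be convex
and $L$-Lipschitz. For every $\eps>0$ there is an $(\eps,0)$-differentially
private bandit algorithm that makes at most one oracle call per round and satisfies
\[
\E\,\Reg_T \le 30 \left(1+\frac{2}{\eps}\right) LD\, T^{3/4} n^{1/2}\,.
\]
\end{thm}

For $L, D, \eps = O(1)$, Theorem~1.1 of~\citet{env} asserts that there are
projection-free algorithms with expected regret
\begin{itemize}[leftmargin=*,noitemsep,topsep=2pt]
\item $\widetilde{O}(T^{3/4}n^{3/2}/\eps)$ under $(\eps,0)$-privacy, and
\item $\widetilde{O}\big((T^{3/4}n^{1/2}+T^{1/2}n)\log^{O(1)}(1/\delta)/\eps\big)$
under $(\eps,\delta)$-privacy, for $\delta = 1/(n+T)^{O(1)}$.
\end{itemize}
An $(\eps,0)$-private algorithm is $(\eps,\delta)$-private for every $\delta$, so
Theorem~\ref{thm:main} gives both statements. It also attains, for all $L$, $D$
and $\eps$, the detailed bounds of their Lemmas~5.2 and~5.5. Our algorithm is
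different from theirs, with the same budget of loss queries and oracle calls. In
the pure case the bound is smaller by a factor of $n$. In particular it meets
the rate $\widetilde{O}(nT^{3/4}/\eps)$ that \citet{st} obtain with projections,
as \citet{env} had asked.

\medskip
{\bf Our Techniques.}
The original proof follows~\citet{gk20}. It groups the rounds into batches,
bounds the variance of the gradient estimate of a batch, and analyzes mirror
descent with iterates that are delayed, noisy, and computed approximately by an
inner conditional gradient loop. For privacy it uses tree based aggregation with
two noise distributions, together with the matrix Bernstein inequality.

A shortcut for the privacy half is known. \citet{zheng}, building on~\citet{as},
perturb the observed loss value and pass it to a non-private bandit algorithm.
Applying their reduction to the algorithm of~\citet{gk20} is the simplest route
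to the theorem that we can assemble from earlier work, and we do not claim the
resulting rate as our contribution. That route, however, keeps the whole
optimization half: the batches and their variance, the regret and stability of
the regularized leader, and the convergence and cost of the inner loop.

We adopt the shortcut, in the form of randomized response~\citep{warner,djw},
and replace the optimization half by one calculation (Lemma~\ref{lem:potential}).
We keep a feasible point $\x_t$ and an unconstrained point $\y_t$. In each round
$\x_t$ takes one conditional gradient step toward $\y_t$, while $\y_t$ takes a
gradient step and moves toward $\x_t$. For a comparator $\x^*$, the potential is
\[
\|\y_t-\x^*\|^2+\|\x_t-\y_t\|^2\,.
\]
When it is expanded, the cost of not projecting appears as an inner product of
the gradient estimate with $\x_t-\y_t$. The latter vector is fixed before the
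estimate is drawn, so only the \emph{mean} of the estimate enters this cost.
This is why there is no need to average the noise over a batch.

\medskip
{\bf Other Related Work.}
The closest predecessor of our update is due to~\citet{gk22}. They also pair an
infeasible gradient descent iterate with a feasible point, and both moves above
appear in their infeasible projection routine. There the moves run in nested
loops with stopping tests, once per batch, and the analysis invokes the
convergence of the Frank--Wolfe duality gap. Our observation is that one move of
each kind per round is enough, and that a single potential accounts for both.
In offline optimization, a feasible and an unconstrained variable are
coupled by~\citet{tjno} and~\citet{an}.

Projection-free online convex optimization began with~\citet{hk}. \citet{czk}
adapted their method to bandit feedback without batches and obtained regret
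$O(T^{4/5})$. In the full information setting, \citet{wgkt} analyze online
Frank--Wolfe by a potential that contains the squared distance to the exact
regularized leader, with a one-step inequality found by semidefinite
programming. \citet{agg} analyzes batched gradient descent with an inner
Frank--Wolfe loop. The first term of our potential is that of~\citet{zink}, and
our gradient estimator is built on that of~\citet{fkm}.

\section{Preliminaries}\label{sec:prelim}

{\bf Bandit Convex Optimization.}
In round $t=1,\dots,T$ the algorithm plays an action $\act_t$ and observes the
number $f_t(\act_t)$. Its regret is
\[
\Reg_T=\sum_{t=1}^T f_t(\act_t)-\min_{\x\in\D}\sum_{t=1}^T f_t(\x)\,.
\]
The losses are fixed in advance. Appendix~\ref{sec:adaptive} extends the regret
bound to losses chosen adaptively.

\medskip
{\bf Differential Privacy.}
The protected item is one entire loss function.

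\begin{definition}
An algorithm is $(\eps,\delta)$-differentially private if, whenever two loss
sequences $F$ and $F'$ agree in all rounds but one, every measurable set $S$ satisfies
\[
\Pr\nolimits_F[(\act_1,\dots,\act_T)\in S]\le
e^{\eps}\Pr\nolimits_{F'}[(\act_1,\dots,\act_T)\in S]+\delta\,.
\]
\end{definition}

{\bf The Projection-Free Setting.}
The algorithm is given a point of $\D$ and an oracle that maps a vector $\dd$ to
a minimizer of $\ip{\dd}{\vv}$ over $\vv\in\D$, with ties broken by a fixed
measurable rule.

\medskip
{\bf Parameters and Assumptions.}
Norms are Euclidean, and $B_2^n$ and $S_2^n$ are the unit ball and sphere of
$\R^n$. The positive parameters $T$, $L$ and $D$ are known. As in~\citet{env}, we
make two further assumptions. First, the losses are defined, convex and
$L$-Lipschitz on the neighborhood $\D+\zeta B_2^n$, and actions may be taken
there. Theorem~\ref{thm:main} uses the same radius $\zeta=Dn^{1/2}/T^{1/4}$ as
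they do, and Appendix~\ref{sec:domain} removes this assumption under the same
condition and at the same cost. Second, each loss vanishes somewhere in $\D$.
We use this only through its consequence that, for $\zeta\le D$,
\begin{equation}\label{eq:bounded}
|f_t|\le 2LD \quad\text{on } \D+\zeta B_2^n\,.
\end{equation}

{\bf Smoothing.}
We need the estimator of~\citet{fkm} in the following form.

\begin{lem}\label{lem:smooth}
Let $f$ be convex and $L$-Lipschitz on $\D+\zeta B_2^n$, let $\x,\x^*\in\D$, and
let $\hh=\frac{n}{\zeta}\,\E[f(\x+\zeta\uu)\,\uu]$, where $\uu$ is uniform on
$S_2^n$. Then $\|\hh\|\le L$ and $f(\x)-f(\x^*)\le\ip{\hh}{\x-\x^*}+2L\zeta$.
\end{lem}

\begin{proof}
The ball $\x+\zeta B_2^n$ has surface-to-volume ratio $n/\zeta$. The divergence
theorem, which holds for Lipschitz functions, therefore gives
$\hh=\E\,\nabla f(\z)$ for $\z$ uniform in this ball. For almost every $\z$ the
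gradient exists and has norm at most $L$, and by convexity
\[
f(\x)-f(\x^*)\le f(\z)-f(\x^*)+L\zeta
\le\ip{\nabla f(\z)}{\z-\x^*}+L\zeta
\le\ip{\nabla f(\z)}{\x-\x^*}+2L\zeta\,.
\]
Averaging over $\z$ proves both claims.
\end{proof}

\section{Algorithm}\label{sec:alg}

Algorithm~\ref{alg:main} plays a random point near $\x_t$, rounds the observed
loss to a random sign, and updates two running averages. The probabilities in
line~\ref{line:bit} are valid by~\eqref{eq:bounded}. Each $\x_t$ lies in $\D$,
being a convex combination of $\x_1$ and oracle answers. The point $\y_t$ may
leave $\D$, but it is never played.

\begin{algorithm}[h]
\caption{\textsc{OneBitBandit}$(T,\eps,\zeta)$, for $0<\zeta\le D$}
\label{alg:main}
\begin{algorithmic}[1]
\STATE Set $\eta=T^{-1/2}$, $\kappa=1+2/\eps$ and $M=2\kappa LD$. Let $\x_1=\y_1$ be the given point of $\D$.
\FOR{$t=1$ {\bfseries to} $T$}
  \STATE Sample $\uu_t$ uniformly from $S_2^n$ and play $\act_t=\x_t+\zeta\uu_t$.
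  \STATE Sample $b_t\in\{-1,+1\}$ with $\Pr[b_t=\pm1]=\frac12\left(1\pm f_t(\act_t)/M\right)$, and set $\g_t=D\,b_t\uu_t$.\label{line:bit}
  \STATE $\vv_t=\arg\min_{\vv\in\D}\ip{\x_t-\y_t}{\vv}$\label{line:oracle}
  \STATE $\x_{t+1}=(1-\eta)\,\x_t+\eta\,\vv_t$
  \STATE $\y_{t+1}=(1-\eta)\,\y_t+\eta\,(\x_t-\g_t)$\label{line:y}
\ENDFOR
\end{algorithmic}
\end{algorithm}

Section~\ref{sec:regret} proves the following bound, and
Section~\ref{sec:privacy} proves privacy.

\begin{lem}[Regret]\label{lem:regret}
Algorithm~\ref{alg:main} satisfies
\[
\E\,\Reg_T\le 4L\zeta T+\frac{26\,\kappa\, nLD^2\,T^{1/2}}{\zeta}\,.
\]
\end{lem}

\section{Potential Function and Regret Analysis}\label{sec:regret}

We first prove a deterministic inequality for
lines~\ref{line:oracle}--\ref{line:y}, and then take its expectation.

\subsection{Potential Function}

\begin{lem}\label{lem:potential}
Run lines~\ref{line:oracle}--\ref{line:y} with any vectors $\g_t$ of norm at most
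$D$, and let $\dd_t=\x_t-\y_t$. Then for every $\x^*\in\D$,
\[
\sum_{t=1}^T\ip{\g_t}{\x_t-\x^*}\le
13D^2\,T^{1/2}+2\sum_{t=1}^T\left(\ip{\g_t}{\dd_t}-\|\dd_t\|^2\right).
\]
\end{lem}

\begin{proof}
The updates read
\[
\y_{t+1}-\y_t=\eta\,(\dd_t-\g_t)\,,\qquad
\dd_{t+1}-\dd_t=\eta\,(\vv_t-\x_t+\g_t-\dd_t)\,.
\]
Thus $\dd_{t+1}$ is a convex combination of $\dd_t$ and $\vv_t-\x_t+\g_t$, and the
latter has norm at most $2D$. Since $\dd_1=0$, we have $\|\dd_t\|\le 2D$ for all
$t$. The two increments therefore have norms at most $3\eta D$ and $4\eta D$.

Let $\Phi_t=\|\y_t-\x^*\|^2+\|\dd_t\|^2$. Expanding both squares in $\Phi_{t+1}$,
and writing $\y_t=\x_t-\dd_t$, we get
\begin{align*}
\frac{\Phi_{t+1}-\Phi_t-25\eta^2D^2}{2\eta}
&\le\ip{\dd_t-\g_t}{\x_t-\x^*-\dd_t}+\ip{\vv_t-\x_t+\g_t-\dd_t}{\dd_t}\\
&=\ip{\dd_t}{\vv_t-\x^*}-\ip{\g_t}{\x_t-\x^*}+2\left(\ip{\g_t}{\dd_t}-\|\dd_t\|^2\right).
\end{align*}
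By the choice of $\vv_t$, we have $\ip{\dd_t}{\vv_t-\x^*}\le 0$. Now sum over $t$,
and use $\Phi_1\le D^2$, $\Phi_{T+1}\ge0$ and $\eta^2T=1$.
\end{proof}

\subsection{Regret Analysis}

\begin{proof}[Proof of Lemma~\ref{lem:regret}]
Let $\x^*$ minimize $\sum_t f_t$ over $\D$, and let $\hh_t$ be the vector of
Lemma~\ref{lem:smooth} for $f_t$ and $\x_t$. Write $\E_t$ for expectation
conditioned on the first $t-1$ rounds, which determine $\x_t$, $\dd_t$ and
$\hh_t$. Given these rounds and $\uu_t$, the sign $b_t$ has mean $f_t(\act_t)/M$.
Hence
\[
\E_t\,\g_t=\frac{D}{M}\,\E_t[f_t(\x_t+\zeta\uu_t)\,\uu_t]=\alpha\hh_t\,,
\qquad\text{where }\alpha=\frac{D\zeta}{nM}=\frac{\zeta}{2\kappa nL}\,.
\]
Since $\|\hh_t\|\le L$, it follows that
\[
\E_t\left[\ip{\g_t}{\dd_t}-\|\dd_t\|^2\right]
\le\alpha L\|\dd_t\|-\|\dd_t\|^2\le\frac{\alpha^2L^2}{4}\,.
\]
Taking expectations in Lemma~\ref{lem:potential} and dividing by $\alpha$ gives
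\begin{equation}\label{eq:linear}
\E\sum_{t=1}^T\ip{\hh_t}{\x_t-\x^*}
\le\frac{13D^2\,T^{1/2}}{\alpha}+\frac{\alpha L^2T}{2}
\le\frac{26\,\kappa\, nLD^2\,T^{1/2}}{\zeta}+L\zeta T\,.
\end{equation}
Finally, $f_t(\act_t)\le f_t(\x_t)+L\zeta$, so Lemma~\ref{lem:smooth} yields
$f_t(\act_t)-f_t(\x^*)\le\ip{\hh_t}{\x_t-\x^*}+3L\zeta$. Summing over $t$ and
applying~\eqref{eq:linear} completes the proof.
\end{proof}

\section{Privacy Analysis}\label{sec:privacy}

The loss $f_t$ affects the algorithm only through the sign $b_t$, so the usual
argument for randomized response applies.

\begin{lem}[Privacy]\label{lem:privacy}
Algorithm~\ref{alg:main} is $(\eps,0)$-differentially private.
\end{lem}

\begin{proof}
Condition on $\uu_1,\dots,\uu_T$, whose distribution does not depend on the
losses. Each action is then a function $\act_t(b_1,\dots,b_{t-1})$ of the earlier
signs, and this function is the same for all loss sequences. The probability
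that the signs equal a given string $s\in\{-1,+1\}^T$ is
\[
\prod_{t=1}^T\frac12\left(1+\frac{s_t\,f_t(\act_t(s_1,\dots,s_{t-1}))}{M}\right).
\]
Replacing one loss function changes only one factor. By~\eqref{eq:bounded}, that
factor always lies between $\frac12(1-1/\kappa)$ and $\frac12(1+1/\kappa)$. The
product is therefore multiplied by at most
\[
\frac{\kappa+1}{\kappa-1}=1+\eps\le e^{\eps}\,.
\]
For a measurable set $S$ of action sequences, sum over the strings whose actions
lie in $S$, and then average over $\uu_1,\dots,\uu_T$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\zeta=Dn^{1/2}/T^{1/4}$. If $\zeta\le D$, run Algorithm~\ref{alg:main}. It is
private by Lemma~\ref{lem:privacy}, and by Lemma~\ref{lem:regret} its expected
regret is at most $(4+26\kappa)LD\,T^{3/4}n^{1/2}\le 30\kappa LD\,T^{3/4}n^{1/2}$.
If $\zeta>D$, play $\x_1$ in every round. This reveals nothing, and its regret is
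at most $LDT\le L\zeta T=LD\,T^{3/4}n^{1/2}$.
\end{proof}

\section{Discussion and Open Problems}

The sign $b_t$ can be drawn by the owner of $f_t$, so the learner never has to
see a loss value. As in~\citet{zheng}, privacy thus holds even in the local model.

We chose the radius $\zeta$ so as to assume no more than~\citet{env} do. If the
losses are available up to the larger radius $\zeta=D(\kappa n)^{1/2}/T^{1/4}$,
the proof of Theorem~\ref{thm:main} gives the bound
$30LD\,T^{3/4}(\kappa n)^{1/2}$, which scales as $\eps^{-1/2}$ in place of
$\eps^{-1}$. In both bounds the cost of privacy multiplies the leading term. It
would be interesting to know whether a trusted learner can move this cost into a
lower order term with an equally short analysis.

\appendix

\section{Keeping the Actions Inside the Domain}\label{sec:domain}

Suppose that the losses are defined only on $\D$, and that $rB_2^n\subseteq\D$
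for a known $r>0$. We shrink the domain as in~\citet{fkm}. Let
$\zeta=Dn^{1/2}/T^{1/4}$.

If $\zeta\le r$, then also $\zeta \le D$, and we run Algorithm~\ref{alg:main} on
$\D'=(1-\zeta/r)\D$, whose oracle is a rescaling of the oracle for $\D$. By
convexity $\D'+\zeta B_2^n\subseteq\D$. So every action is feasible,
\eqref{eq:bounded} holds for $\D'$, and Lemmas~\ref{lem:regret}
and~\ref{lem:privacy} apply to $\D'$. Each $\x^*\in\D$ is within distance
$\zeta D/r$ of $(1-\zeta/r)\x^*\in\D'$. The bound of Theorem~\ref{thm:main}
therefore grows by at most
\[
\frac{LD\zeta T}{r}=\frac{LD^2}{r}\,T^{3/4}n^{1/2}\,,
\]
which is the additional term in~\citet[Appendix~D]{env}. If $\zeta>r$, this term
exceeds $LDT$, and a constant action suffices.

\section{Adaptively Chosen Losses}\label{sec:adaptive}

Suppose that $f_t$ may depend on the first $t-1$ rounds, so that the minimizer
$\x^*$ is random. Lemma~\ref{lem:potential} still applies, since it holds for all
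comparators on every run. Let $\bxi_t=\alpha\hh_t-\g_t$. The proof of
Lemma~\ref{lem:regret} used that $\x^*$ is deterministic only to obtain
$\E\sum_t\ip{\bxi_t}{\x_t-\x^*}=0$ in~\eqref{eq:linear}. The $\bxi_t$ are
martingale differences with $\E\|\bxi_t\|^2\le D^2$, and
$\E\ip{\bxi_t}{\x_t-\x_1}=0$. Hence, for random $\x^*$,
\[
\E\sum_{t=1}^T\ip{\bxi_t}{\x_t-\x^*}
=\E\Big\langle\sum_{t=1}^T\bxi_t,\;\x_1-\x^*\Big\rangle
\le D\Big(\sum_{t=1}^T\E\|\bxi_t\|^2\Big)^{1/2}\le D^2\,T^{1/2}\,.
\]
The constant $13$ in~\eqref{eq:linear} becomes $14$, and the regret bound of
Theorem~\ref{thm:main} holds with $32$ in place of $30$.

\end{document}
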